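# Can the risk of the Efromovich–Pinsker estimator be read off from pure noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efromovich (2000, Theorem 1) states that, in white Gaussian noise, the Efromovich–Pinsker estimator mimics the block-linear oracle under a summability condition on blocks and thresholds. I give a short proof based on an exact formula for the loss on one block. It shows that the estimator's risk is the oracle's risk plus the estimator's own risk for a zero signal, up to an explicit error term. For bounded thresholds this gives a necessary and sufficient condition for mimicking. The published condition contains a constant $a<1$. The theorem follows for $a<a_0=0.8414\ldots$, and for every $a<1$ if no threshold exceeds $e-1$. A counterexample shows that the unrestricted statement is false for each $a\in[a_0,1)$.

*Keywords:* block shrinkage; Efromovich–Pinsker estimator; filtering; oracle inequality

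## 1. Oracle inequalities for block shrinkage

Consider estimating a signal in white Gaussian noise by an orthogonal series, with the empirical coefficients grouped into blocks and each block multiplied by a single weight. The weights that minimize the mean integrated squared error (MISE) depend on the signal and define the block-linear oracle. The estimator of Efromovich and Pinsker (1984), or EP estimator, estimates these weights and sets the small ones to zero. Theorem 1 of Efromovich (2000) gives conditions under which its MISE is within a constant factor, or a factor $1+o(1)$, of the oracle's. The proof is indicated there as a modification of the 1984 argument.

The closest later result is the non-asymptotic inequality of Efromovich (2004a); I rely on its restatement in Efromovich (2008, Section 2). It covers thresholds in $(0,1]$, involves two auxiliary parameters and distinguishes several ranges of signal strength. It is accompanied by a lower bound for the zero signal; see also Efromovich (2004b). Continuous relatives of the EP rule can be handled by the unbiased risk formula of Stein (1981); see Donoho and Johnstone (1995), Cai (1999) and Cavalier and Tsybakov (2001). That formula does not apply as it stands to the EP weight, which jumps at the threshold.

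Is it necessary to estimate the probability that a weak signal crosses the threshold? And what does the summability condition control? It turns out that no such probability is needed, and that the condition serves only to bound the risk on pure noise. The proof has three steps.

1. An identity writes the loss on a block as a sum of two terms.
2. One elementary inequality shows that the first term has nearly the oracle's risk as its mean.
3. The same inequality bounds the Laplacian of the mean of the second term, which therefore stays near its value at the zero signal.

There are no auxiliary parameters in these steps, and the only tail bound used afterwards is Chernoff's for a central chi-square variable. Comparing a risk with its value at zero through a derivative bound is an idea I take from the analysis of scalar soft thresholding by Donoho and Johnstone (1994). Placing the derivatives on the Gaussian density is in the spirit of Stein (1981).

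The argument also reveals that the published statement needs a correction when thresholds are large. Theorem 2 below determines exactly when its conclusions hold, and Section 4 shows that the correction cannot be avoided. Only Gaussian noise is considered.

## 2. Efromovich–Pinsker estimator

Let $\{\varphi_j\}$ be an orthonormal basis of $L_2[0,1]$ and let $f=\sum_j\theta_j\varphi_j$. The observations are $Y_j=\theta_j+\varepsilon\xi_j$, where $\varepsilon^2=\sigma^2/n$ and the $\xi_j$ are independent standard normal. The indices are partitioned into finite blocks $T_k$ of lengths $L_k$. The first $S$ blocks are used and have thresholds $d_k\ge0$. Blocks, thresholds and $S$ may all depend on $n$. Put

$$\Theta_k=L_k^{-1}\sum_{j\in T_k}\theta_j^2,\qquad \Lambda_k=\frac{\Theta_k}{\Theta_k+\varepsilon^2},\qquad \hat\Theta_k=\max\Big(L_k^{-1}\sum_{j\in T_k}Y_j^2-\varepsilon^2,\,0\Big).$$

The block-linear oracle $\sum_{k\le S}\Lambda_k\sum_{j\in T_k}Y_j\varphi_j$ has MISE

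$$M_n^*(f)=\varepsilon^2\sum_{k\le S}L_k\Lambda_k+\sum_{k>S}L_k\Theta_k. \tag{1}$$

The EP estimator is

$$\hat f=\sum_{k\le S}\frac{\hat\Theta_k}{\hat\Theta_k+\varepsilon^2}\,I(\hat\Theta_k>d_k\varepsilon^2)\sum_{j\in T_k}Y_j\varphi_j. \tag{2}$$

Denote its MISE by $M_n(f)$, so that $M_n(0)$ is its MISE on pure noise.

Let us recall the assertion of Efromovich (2000). It assumes that $f$ is non-constant, that the thresholds are bounded, that $L_kd_k^3>c_0>0$ and that, for some $a<1$,

$$\sup_n\sum_{k\le S}\exp\{-L_k\max(ad_k(d_k\wedge1)/8,\ (ad_k-1)/2)\}<\infty, \tag{3}$$

where $\wedge$ denotes the minimum. Its first conclusion is that, for some $C$ not depending on $n$,

$$M_n(f)\le CM_n^*(f). \tag{4}$$

Its second conclusion is that the further conditions

$$\sum_{k\le S}d_k^{1/2}L_k\Lambda_k=o(1)\sum_{k\le S}L_k\Lambda_k,\qquad \sum_{k\le S}L_k\Lambda_k\to\infty \tag{5}$$

imply

$$M_n(f)\le(1+o(1))M_n^*(f). \tag{6}$$

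Both conclusions will come from the following bounds. Write

$$\psi(u)=u-\ln(1+u),\qquad z_k=L_k\psi(d_k)/2,\qquad \eta_k=d_k/2+2L_k^{-1/2}.$$

**Theorem 1.** *For every square-integrable $f$, all blocks and all thresholds $d_k\ge0$,*

$$|M_n(f)-M_n^*(f)-M_n(0)|\le\varepsilon^2\sum_{k\le S}(13\eta_k+\eta_k^2)L_k\Lambda_k \tag{7}$$

*and*

$$M_n(0)\le4\varepsilon^2\sum_{k\le S}(1+z_k)e^{-z_k}. \tag{8}$$

Let $a_0=0.8414\ldots$ be the root in $(0,1)$ of $a+\ln(1-a)=-1$.

**Theorem 2.** *Let $f\neq0$ be square-integrable and let the thresholds be bounded uniformly in $k$ and $n$.*

(i) *Inequality* (4) *holds if and only if $M_n(0)=O(M_n^*(f))$.*

(ii) *If $L_kd_k^3>c_0>0$ and* (5) *holds, then* (6) *holds if and only if $M_n(0)=o(M_n^*(f))$.*

(iii) *Suppose that, for some $b\in(0,1)$,*

$$\sup_n\sum_{k\le S}e^{-bz_k}<\infty. \tag{9}$$

*Then* (4) *holds, and so does* (6) *under the assumptions of* (ii). *Condition* (9) *follows from* (3) *if $a<a_0$. It also follows from* (3) *with any $a<1$ if all thresholds are at most $e-1$.*

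If the $a$ in (3) is understood as a suitable absolute constant, then part (iii) is the published theorem, and Section 4 shows that the range $a<a_0$ is the largest possible. If every $a<1$ is allowed, then the published theorem is false, and parts (i) and (ii) identify all the cases in which its conclusions are true.

## 3. Risk on a single block

Rescale one block so that the noise level is one. Thus $Y=\theta+\xi$, where $\xi$ is standard normal in $\mathbb R^L$. The EP estimate of $\theta$ is $(1-w)Y$, where

$$w=w(Y)=\begin{cases}L/|Y|^2,&|Y|^2>L(1+d),\\ 1,&\text{otherwise}.\end{cases}$$

Set

$$R(\theta)=\mathrm E|(1-w)Y-\theta|^2,\qquad m=\mathrm E|Y|^2=L+|\theta|^2,\qquad \Lambda=|\theta|^2/m,$$

and let $\eta=d/2+2L^{-1/2}$ and $z=L\psi(d)/2$. For a random variable $H$ write $\|H\|=(\mathrm EH^2)^{1/2}$.

**Lemma 1.** *For all $L\ge1$, $d\ge0$ and $\theta\in\mathbb R^L$,*

$$|R(\theta)-L\Lambda-R(0)|\le(13\eta+\eta^2)L\Lambda.$$

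*Proof. Step 1.* Expanding the squares gives

$$|(1-w)\xi-w\theta|^2=w|\theta|^2+(1-w)|\xi|^2-w(1-w)|Y|^2.$$

The left-hand side is the loss. Also $w(1-w)|Y|^2=(1-w)L$, on either side of the threshold. Hence

$$R(\theta)=|\theta|^2\,\mathrm Ew+F(\theta),\qquad F(\theta)=\mathrm E\{(1-w)(|\xi|^2-L)\}. \tag{10}$$

In particular, $F(0)=R(0)$.

*Step 2.* We have

$$|\sqrt{wm}-\sqrt L|\le\big|\sqrt m-|Y|\big|+\sqrt L\,d/2.$$

Indeed, above the threshold $\sqrt{wm}-\sqrt L=\sqrt w\,(\sqrt m-|Y|)$. Otherwise $w=1$, $m\ge L$ and $|Y|\le\sqrt L(1+d/2)$. Moreover,

$$\mathrm E(\sqrt m-|Y|)^2\le\frac{\operatorname{var}|Y|^2}{m}=\frac{2L+4|\theta|^2}{m}\le4.$$

Therefore $V=\sqrt{wm/L}$ satisfies $\|V-1\|\le\eta$. Since $|\theta|^2\mathrm Ew=L\Lambda\,\mathrm EV^2$, it follows that

$$\big||\theta|^2\mathrm Ew-L\Lambda\big|\le(2\eta+\eta^2)L\Lambda. \tag{11}$$

Both $w$ and $L/m$ lie in $(0,1]$, so $|w-L/m|\le2|\sqrt w-\sqrt{L/m}|\le2|V-1|$. By the Cauchy–Schwarz inequality, every $H$ with mean zero satisfies

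$$|\mathrm E\{(1-w)H\}|=|\mathrm E\{(L/m-w)H\}|\le2\eta\|H\|. \tag{12}$$

*Step 3.* Let $\phi$ be the standard normal density on $\mathbb R^L$ and $\Delta$ the Laplacian. Because $\Delta\phi(x)=(|x|^2-L)\phi(x)$, the function $F$ is the convolution of the bounded radial function $1-w(\cdot)$ with $\Delta\phi$. Thus $F$ is smooth and radial, and $\Delta F(\theta)=\mathrm E\{(1-w)H\}$, where

$$H=\frac{\Delta^2\phi}{\phi}(\xi)=\sum_i(\xi_i^4-6\xi_i^2+3)+2\sum_{i<j}(\xi_i^2-1)(\xi_j^2-1).$$

These Hermite polynomials have mean zero and are orthogonal, so $\|H\|^2=24L+8L(L-1)\le24L^2$. By (12), $|\Delta F|\le10\eta L$ everywhere.

Write $F(\theta)=g(|\theta|)$. Then $g'(0)=0$ and $(r^{L-1}g'(r))'=r^{L-1}\Delta F$. Integrating twice gives

$$|F(\theta)-F(0)|\le5\eta|\theta|^2.$$

On the other hand, (12) with $H=|\xi|^2-L$ gives $|F|\le2\eta\sqrt{2L}$ everywhere, so

$$|F(\theta)-F(0)|\le6\eta L.$$

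Average these two bounds with weights $1-\Lambda$ and $\Lambda$. Since $(1-\Lambda)|\theta|^2=L\Lambda$, the result is $|F(\theta)-F(0)|\le11\eta L\Lambda$. Together with (10) and (11), this proves the lemma. $\square$

**Lemma 2.** *For all $L\ge1$ and $d\ge0$, $R(0)\le4(1+z)e^{-z}$.*

*Proof.* Put $U=|\xi|^2/L-1$. Then $R(0)=\mathrm E\{LU^2(1+U)^{-1}I(U>d)\}$. For $u\ge0$,

$$\psi(u)=\int_0^u\frac{s\,\mathrm ds}{1+s}\ge\frac{u^2}{2(1+u)}. \tag{13}$$

Hence $R(0)\le4\,\mathrm E\{ZI(Z>z)\}$, where $Z=L\psi(\max(U,0))/2$.

Markov's inequality with $\mathrm Ee^{s|\xi|^2/2}=(1-s)^{-L/2}$ and $s=u/(1+u)$ gives Chernoff's bound $P(U>u)\le e^{-L\psi(u)/2}$. In other words, $P(Z>t)\le e^{-t}$ for $t\ge0$. Therefore

$$\mathrm E\{ZI(Z>z)\}=zP(Z>z)+\int_z^\infty P(Z>t)\,\mathrm dt\le(1+z)e^{-z}.\qquad\square$$

*Proof of Theorem 1.* Use Parseval's identity, apply the lemmas to each block $k\le S$, multiply by $\varepsilon^2$ and add. The blocks with $k>S$ contribute equally to $M_n(f)$ and $M_n^*(f)$, and contribute nothing to $M_n(0)$. $\square$

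*Proof of Theorem 2.* The $\eta_k$ are bounded, so by (1) the right-hand side of (7) is $O(M_n^*(f))$. This proves (i).

Under the assumptions of (ii), $L_k^{-1/2}<c_0^{-1/2}d_k^{3/2}$, so $13\eta_k+\eta_k^2$ is at most a constant times $d_k^{1/2}$. By (5), the right-hand side of (7) is then $o(M_n^*(f))$. This proves (ii).

For (iii), note that $(1+z)e^{-z}\le(1-b)^{-1}e^{-bz}$. Thus (8) and (9) give $M_n(0)=O(\varepsilon^2)$. Choose $j$ with $\theta_j\ne0$. The block containing $j$, whether it is used or not, contributes at least

$$(\theta_j^{-2}+\varepsilon^{-2})^{-1}\ge\varepsilon^2\theta_j^2/(\theta_j^2+\sigma^2)$$

to (1). So $\varepsilon^2=O(M_n^*(f))$, and under (5) we have $\varepsilon^2=o(M_n^*(f))$. Now apply (i) and (ii).

It remains to deduce (9) from (3). Increasing $a$ weakens (3), so assume $a>0$. By (13), $\psi(d)\ge d(d\wedge1)/4$. The inequality $\ln x\le x-1$ at $x=(1-a_0)(1+d)$ gives

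$$\psi(d)\ge a_0d-1,\qquad\text{with equality at }d_*=a_0/(1-a_0). \tag{14}$$

If $a<a_0$, take $b=a/a_0$. Then

$$ad(d\wedge1)/8\le b\psi(d)/2,\qquad ad-1\le b(a_0d-1)\le b\psi(d).$$

So the $k$th term of (9) is at most the $k$th term of (3). If $d\le e-1$, then $\psi(d)\ge d-1$, and the same comparison holds with $b=a$. $\square$

## 4. A counterexample for large thresholds

Let us check that the restriction in Theorem 2(iii) belongs to the problem rather than to the proof.

**Proposition 1.** *There exist a non-constant signal, blocks and bounded thresholds that satisfy $L_kd_k^3\ge1$, condition* (5)*, and condition* (3) *for every $a\in[a_0,1)$, but for which $M_n(f)/M_n^*(f)\to\infty$. Thus both* (4) *and* (6) *fail.*

*Proof.* Let $X$ be chi-square with $L$ degrees of freedom and density $p$, and let $\tau=L(1+d)$. Since $(2xp(x))'=(L-x)p(x)$,

$$R(0)\ge\frac d{1+d}\,\mathrm E\{(X-L)I(X>\tau)\}=\frac d{1+d}\,2\tau p(\tau)\ge\frac{cd}{1+d}\sqrt L\,e^{-z}. \tag{15}$$

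Here $c>0$ is an absolute constant, and the last step is Stirling's formula applied to

$$2\tau p(\tau)=2(L/2e)^{L/2}e^{-z}/\Gamma(L/2).$$

A bound of the form (15) is already recorded in Efromovich (2008, (2.10)).

For $n\ge2$ put $\gamma=\psi(d_*)/2$ and $L=\lceil\gamma^{-1}\ln n\rceil$. Let the first block be $\{1,\dots,L_1\}$, with $L_1=1+\lceil L^{1/4}\rceil$ and $d_1=L_1^{-1/3}$. Let the next $n$ blocks have length $L$ and threshold $d_*$, and set $S=n+1$. Take $f=\varphi_2$ in the Fourier basis.

The thresholds are bounded and $L_kd_k^3\ge1$. For $k=2,\dots,S$ we have $e^{-\gamma}n^{-1}\le e^{-z_k}\le n^{-1}$. By the equality in (14), the sum in (3) is at most $2$ for every $a\ge a_0$. Only $\Lambda_1$ is non-zero, and $\Lambda_1=(1+L_1\varepsilon^2)^{-1}\to1$. Since $L_1\to\infty$ and $d_1\to0$, (5) holds.

Finally, $M_n^*(f)\le\varepsilon^2L_1$. By (15), the $n$ blocks without signal contribute at least a constant times $\varepsilon^2\sqrt L$ to $M_n(f)$. The ratio is therefore at least a constant times $(\ln n)^{1/4}$. $\square$

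The discrepancy can be traced to the exponential inequality displayed after Theorem 1 in Efromovich (2000). Its second exponent is $L((1-c)d-1)/2$ for a small $c>0$. This exceeds the true chi-square exponent $L\psi(d)/2$ whenever $\ln(1+d)>1+cd$.

## 5. Block-threshold wavelet oracle

Theorem 1 holds for any orthonormal basis, so it also yields the wavelet application in Efromovich (2000). Let $\tilde f$ keep a non-empty finite set of coarse empirical wavelet coefficients unchanged and apply (2) to the remaining coefficients. Let $\tilde f^*$ keep the same coarse coefficients, and keep or delete each of the same $S$ blocks by a rule depending on $f$ but not on the data. The oracle of Hall *et al.* (1998) is of this kind.

**Corollary 1.** *If the thresholds and the sums $\sum_{k\le S}(1+z_k)e^{-z_k}$ are uniformly bounded, then the MISE of $\tilde f$ is at most $C$ times that of $\tilde f^*$, where $C$ depends on neither $f$ nor $n$.*

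*Proof.* On the $k$th block, $\tilde f^*$ has risk $\varepsilon^2L_k$ or $L_k\Theta_k$, and both are at least $\varepsilon^2L_k\Lambda_k$. The coarse coefficients add the same amount, at least $\varepsilon^2$, to both risks. Apply (7) and (8) to the remaining coefficients. $\square$

For example, take of the order of $n/\ln n$ blocks of length $\lfloor\ln n\rfloor$, with a constant threshold $d>0$. The corollary applies when $\psi(d)\ge2$, that is, when $1+d\ge4.505\ldots$. This is the constant of Cai (1999). If $\psi(d)<2$, then (15) shows that the risk on pure noise exceeds $n^{-1}$ by a power of $n$. So the condition $d>3$ given for this example in Efromovich (2000) does not by itself keep that risk of order $n^{-1}$.

## 6. Conclusion

In Gaussian noise, the MISE of the EP estimator is the oracle's MISE plus the MISE on pure noise, up to the error in (7). This follows from a loss identity, a variance calculation and a bound on a Laplacian. For bounded thresholds, mimicking the oracle up to a constant is thus a question about a central chi-square variable. The condition of Efromovich (2000) is sufficient for all such designs precisely when $a<a_0$.
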